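# On the convergence rate of the rank-based Azadkia–Chatterjee correlation coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran and Han (2024) made the Azadkia–Chatterjee coefficient scale invariant by building its nearest neighbor graph on coordinate-wise ranks. We ask what this costs for Gaussian data, and find that it can cost a power of the sample size. With $d\ge3$ independent covariates, ranking creates a bias term of order $n^{-2/\{d(2-\rho^2)\}}$, up to an explicit logarithm, where $\rho$ is the weakest nonzero correlation with the response. The original coefficient has bias $O(n^{-2/d})$. For correlated covariates we give a variational formula for the exponent, which is sharp for almost every regression vector at which it falls below $2/d$. Normal scores remove the loss and keep the invariance.

## 1 Introduction

A familiar lesson of nonparametric statistics is that replacing Gaussian observations by their ranks loses little (Hodges and Lehmann, 1956). This paper examines whether the lesson holds when the ranks are used to find nearest neighbors.

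Building on Chatterjee (2021), Azadkia and Chatterjee (2021) estimated the dependence measure $\xi$ of Dette et al. (2013) through the nearest neighbor graph (NNG) of $d$ covariates. Their estimator has variance of order $1/n$ (Lin and Han, 2022), so its rate is decided by its bias. Following Viel et al. (2025), Azadkia et al. (2025) showed that this bias is $O(n^{-2/d}+n^{-1})$ in smooth, compactly supported models whose density is bounded below. In those models it is negligible when $d\le3$.

The Euclidean NNG depends on the units of the covariates. Tran and Han (2024) therefore used the rank-based graph of Rosenbaum (2005), and studied consistency and the null distribution of the resulting coefficient. In Gaussian simulations with $n\le100$ they observed smaller errors than for the original, even with equally scaled covariates. They attributed this partly to better behavior in the tails. To our knowledge, the rates of the two coefficients have not been compared.

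We show that the comparison reverses in large samples, and that the tails are responsible. Ranking compresses them against the faces of the unit cube. There the conditional law of the response changes rapidly, and NNG edges tend to point inward. We compute the resulting bias in the Gaussian copula model. In the simulation design of Tran and Han with $d=3$, the original coefficient is root-$n$ consistent at every fixed scaling, while the rank-based one is not root-$n$ consistent at any nonzero admissible correlation. We then prove that a graph built on normal scores recovers the Euclidean rate.

## 2 Set up and methods

Throughout, $d\ge3$ and $1\le k\le d$. Let $S\sim\mathcal N(0,\Sigma)$, $S'\sim\mathcal N(0,I_{d-k})$ and $Z_0\sim\mathcal N(0,1)$ be independent, with $\Sigma$ a positive definite $k\times k$ correlation matrix. Put
$$
Z=(S,S'),\qquad W=\beta^\top S+\sigma Z_0,\qquad \sigma^2=1-\beta^\top\Sigma\beta\in(0,1). \tag{2.1}
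$$
We observe $n$ independent copies of $(X,Y)$, obtained by applying an unknown strictly increasing function to each coordinate of $(Z,W)$. The case $k=d$ covers every nondegenerate Gaussian copula under which $X$ and $Y$ are dependent. Allowing $k<d$ lets us treat pure noise covariates sharply.

With $F$ the distribution function of $Y$, the target is
$$
\xi=6\int \mathrm{Var}\{\mathrm P(Y\ge y\mid X)\}\,\mathrm dF(y).
$$
Let $F_n$ be the empirical distribution function of the $Y_i$. For a nearest neighbor map $N$ on $\{1,\dots,n\}$, define
$$
\xi_n[N]=\frac{6n}{n^2-1}\sum_{i=1}^nF_n(Y_i\wedge Y_{N(i)})-\frac{2n+1}{n-1}.
$$
Write $\mathbf F$ and $\mathbf F_n$ for the vectors of marginal population and empirical distribution functions of $X$. We compare three Euclidean NNGs, with ties broken at random.

- The nodes $X_i$ give the original coefficient $\xi_n^{\rm AC}$.
- The nodes $\mathbf F_n(X_i)$ give the coefficient $\xi_n$ of Tran and Han.
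- The nodes $\Phi^{-1}\{\frac n{n+1}\mathbf F_n(X_i)\}$ give a normal-score coefficient $\xi_n^{\rm NS}$.

Here $\Phi$ is the standard normal distribution function, applied coordinate-wise. The last two coefficients depend only on ranks. Normal scores are a classical tool in Gaussian copula models (Klaassen and Wellner, 1997), and Cattaneo et al. (2025) study matching on general estimated transformations.

## 3 Theoretical guarantees

For $z\in\mathbb R^k$, set $q(z)=z^\top\Sigma^{-1}z$, $\gamma=\beta/\sqrt{1+\sigma^2}$, and
$$
A(z)=q(z)+(\gamma^\top z)^2,\qquad B(z)=q(z)-\|z\|^2+d\|z\|_\infty^2 .
$$
Note that $B\ge q$. Define
$$
\theta=\min_{z\ne0}\frac{A(z)}{B(z)},\qquad \mathfrak r_n=n^{-\theta}(\log n)^{d\theta/2-1}. \tag{3.1}
$$
Let $b_n$ be the bias of the Azadkia–Chatterjee coefficient computed from the nodes $\mathbf F(X_i)$. The symbol $\tilde O$ hides powers of $\log n$.

**Theorem 3.1.** *Under (2.1),*
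$$
\mathrm E\xi_n-\xi=b_n+o(n^{-1/2})\quad\text{and}\quad \mathrm E|\xi_n-\xi-b_n|=O(n^{-1/2}). \tag{3.2}
$$
*Moreover, the following hold.*

*(i) Always, $b_n=\tilde O(n^{-\min(\theta,2/d)})$.*

*(ii) Suppose that $\theta<2/d$ and*
$$
\beta^\top z\neq0\ \text{ for every minimizer $z$ in (3.1)}. \tag{3.3}
$$
*Then $b_n=-\{\mathfrak c+o(1)\}\mathfrak r_n$, with $\mathfrak c$ given in (5.9).*

*(iii) Fix $d$, $k$ and $\Sigma$. For Lebesgue-almost every $\beta$ with $\theta<2/d$, condition (3.3) holds and $\mathfrak c\ne0$.*

**Remark 3.1.** (i) Outside a null set, the theorem gives a dichotomy. If $\theta\ge\min(1/2,2/d)$, then $\xi_n$ attains the rate $n^{-1/2}+n^{-2/d}$ up to logarithms. Otherwise its error has the polynomially larger order $\mathfrak r_n$.

(ii) Both cases occur. Since $q(z)\ge\|z\|_\infty^2$, and by testing $z=\Sigma e_j$,
$$
\frac1d\le\theta\le\frac{1+\mathrm{Corr}(S_j,W)^2}{d+1-\sum_l\Sigma_{jl}^2}.
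$$
Thus weak correlations bring $\theta$ close to $1/d$. On the other hand, if $k=d$ and all off-diagonal entries of $\Sigma$ equal $r$, then $|z_j^2-z_l^2|\le2\sqrt{1-r^2}\,q(z)$. Hence $\theta>2/d$ for $r$ close to one.

For independent covariates there is no exceptional set, and the sign of the bias is known. In this case we place every covariate with a zero coefficient in $S'$.

**Theorem 3.2.** *Assume $\Sigma=I_k$ and $\rho_*:=\min_j|\beta_j|>0$. Then*
$$
\theta=\frac{2}{d(2-\rho_*^2)}<\frac2d ,
$$
*condition (3.3) holds, and $\mathfrak c>0$. The coefficient $\xi_n$ is root-$n$ consistent if and only if $d=3$, $k=1$ and $\rho_*^2\ge2/3$. In every other case, $(\xi-\xi_n)/\mathfrak r_n\to\mathfrak c$ in $L^1$.*

**Remark 3.2.** (i) The weakest relevant covariate sets the rate. Informally, at distance $u$ from a face of the cube in direction $j$, the average conditional spread of $F(Y)$ is about $u^{\kappa}$, where $\kappa=\beta_j^2/(2-\beta_j^2)<1$. A boundary layer of width $n^{-1/d}$ then contributes $n^{-(1+\kappa)/d}$.

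(ii) The expansion of Azadkia et al. (2025, Theorem 3.2) also has a boundary term, of order $n^{-2/d}$. It assumes bounded derivatives of the conditional distribution, which fails on the copula scale. Their simulations use the covariates $\Phi(Z)$, so the bias of their uncorrected estimator is exactly our $b_n$.

The next result shows that the loss comes from the uniform scores and can be avoided without giving up invariance.

**Theorem 3.3.** *Assume (2.1).*

*(i) If $\xi_n^{\rm AC}$ is computed from the covariates $\Lambda Z$, with $\Lambda$ any fixed invertible matrix, then its bias is $O(n^{-2/d})$ and its root mean squared error (RMSE) is $O(n^{-1/2}+n^{-2/d})$.*

*(ii) Let $\xi_n^{Z}$ be the coefficient in (i) with $\Lambda=I_d$. Then $\mathrm E|\xi_n^{\rm NS}-\xi_n^Z|=o(n^{-1/2})$, and hence $\mathrm E|\xi_n^{\rm NS}-\xi|=O(n^{-1/2}+n^{-2/d})$.*

## 4 The simulation design revisited

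The nondegenerate alternatives in Tran and Han (2024, Section 4) have $k=d-1$, $\Sigma=I_k$ and $\beta=(\rho,\dots,\rho)^\top$, with $0<(d-1)\rho^2<1$. The last covariate is multiplied by $\alpha>0$. Since $\rho^2<1/2$, we have $\theta<\min(1/2,2/d)$. Theorems 3.2 and 3.3 therefore give, for every fixed $\alpha$, some $c>0$ and all large $n$,
$$
\frac{\mathrm{RMSE}(\xi_n)}{\mathrm{RMSE}(\xi_n^{\rm AC})}\ \ge\ c\,n^{\min(1/2,2/d)}\,\mathfrak r_n\longrightarrow\infty .
$$

**Table 1.** Exponents of $1/n$ in the mean absolute error, computed from the theorems.

| $d$ | $\rho$ | $\xi_n$ (exact) | $\xi_n^{\rm AC}$ and $\xi_n^{\rm NS}$ (guaranteed) |
|---|---|---|---|
| 3 | 0.1 | 0.335 | 0.5 |
| 3 | 0.5 | 0.381 | 0.5 |
| 4 | 0.5 | 0.286 | 0.5 |
| 5 | 0.3 | 0.209 | 0.4 |
| 10 | 0.3 | 0.105 | 0.2 |

These statements are asymptotic. They are compatible with the advantage reported for $n\le100$, and they do not locate the sample size at which it ends.

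## 5 Proofs

By invariance, take $Y=W$ and $F=\Phi$. Positive constants $c,C$ may depend on the model. Write $L=\log n$, $\varphi=\Phi'$, $\mathcal B(v,r)$ for an open ball, $\omega$ for the volume of the unit ball in $\mathbb R^d$, and $f$ for the density of $S$.

For an i.i.d. sample $V_1,\dots,V_n$ with a density, let $\check N$ be its nearest neighbor map. Let $R<R'$ be the first and second nearest neighbor distances of $V_1$. We use two known facts.

First, two points with a common nearest neighbor subtend an angle of at least $60^\circ$ there. In-degrees are therefore bounded, and exchangeability gives Stone's (1977) inequality
$$
\mathrm E\psi(V_{\check N(1)})\le C\,\mathrm E\psi(V_1),\qquad \psi\ge0. \tag{5.1}
$$
Second, $\mathrm{Var}(\xi_n[\check N])=O(1/n)$ for every fixed continuous law of $(V,Y)$ (Lin and Han, 2022, Proposition 1.2).

Let $p$ be a positive $C^2$ density on an open convex set $\Omega$, and let $\delta:\Omega\to(0,1]$ be 1-Lipschitz. Call $(p,\delta)$ *regular* if
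$$
\mathcal B(u,\delta(u))\subset\Omega,\qquad \|\nabla\log p\|\le C/\delta,\qquad\|\nabla^2\log p\|\le C/\delta^2 .
$$
Then $p\asymp p(u)$ and $\delta\asymp\delta(u)$ on $\mathcal B(u,\delta(u)/2)$.

A nondegenerate Gaussian density is regular with $\delta(u)=1/(1+\|u\|)$. A Gaussian copula density is regular with $\delta$ the distance to the boundary of the cube. Indeed, at $u=\Phi(x)$,
$$
\log p(u)=\text{const}-\tfrac12\{q(x)-\|x\|^2\},\qquad\delta(u)\asymp\frac{\varphi(\|x\|_\infty)}{1+\|x\|_\infty},
$$
and the bounds follow from $\partial x_j/\partial u_j=1/\varphi(x_j)$.

### 5.1 Results on nearest-neighbor graphs near a boundary

Let $(p,\delta)$ be regular on $\Omega\subset\mathbb R^k$, and put $M=p\delta^d$. Let $V_i$ have law $\mu=p\otimes\mathrm{Uniform}(0,1)^{d-k}$. Denote by $D_n(u)$ the expected in-degree of $V_1$ given that its first $k$ coordinates equal $u$. Regularity gives
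$$
\mu\{\mathcal B((u+g,y),r)\}\asymp p(u)r^d\qquad\text{for }\|g\|,r\le\delta(u)/4,\ \ y\in[0,1]^{d-k}. \tag{5.2}
$$
The first lemma applies to in-degrees the reflection argument behind the $n^{-2/d}$ rates of Abadie and Imbens (2006) and Viel et al. (2025).

**Lemma 5.1.** *For $n\ge5$, $|D_n(u)-1|\le C\min[1,\{nM(u)\}^{-2/d}]$.*

*Proof.* In-degrees are bounded, so assume $t:=nM(u)\ge1$. Write $\delta=\delta(u)$, $V_1=(u,y)$, $V_2=(u+h,y')$ and $r=\|V_1-V_2\|$. For fixed $r$ and $y'$, put $m(g)=\mu\{\mathcal B((u+g,y'),r)\}$. Then
$$
\begin{aligned}
D_n(u)&=(n-1)\iiint p(u+h)\{1-m(h)\}^{n-2}\,\mathrm dh\,\mathrm dy\,\mathrm dy',\\
1&=(n-1)\iiint p(u+h)\{1-m(0)\}^{n-2}\,\mathrm dh\,\mathrm dy\,\mathrm dy'.
\end{aligned}
$$
The second line computes the out-degree, with $y$ and $y'$ interchanged.

The region $r>\delta/4$ contributes at most $e^{-ct}$ to the second line, by (5.2). For the first line, take a $\delta/8$-net of bounded size in the set of support points at distance $\delta/4$ from $V_1$. If $V_2$ points to $V_1$ and $r>\delta/4$, then $\mathcal B(V_2,r)$ contains the $\delta/8$-ball around a net point. That ball holds at most one sample point. By (5.2) this has probability $O(e^{-ct})$, and bounded in-degrees give the same bound for the contribution.

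For $r\le\delta/4$, set $\tau=np(u)r^d$ and
$$
\psi(g)=p(u+g)\big[\{1-m(g)\}^{n-2}-\{1-m(0)\}^{n-2}\big].
$$
On $\|g\|\le r$ we have $nm\asymp\tau$ and $n\|\nabla^im\|\le C\tau/\delta^i$ for $i=1,2$. Hence $\|\nabla^2\psi\|\le Cp(u)\delta^{-2}e^{-c\tau}$. Since $\psi(0)=0$,
$$
|\psi(h)+\psi(-h)|\le Cp(u)(r/\delta)^2e^{-c\tau}.
$$
Multiplying by $n$ and integrating over $(h,y'-y)\in\mathbb R^d$ gives $Ct^{-2/d}$. ∎

Next, let $H=\{v\in\mathbb R^d:v_1>0\}$, and for $a\in\mathbb R$ let $\mu_a(\mathrm dv)=v_1^a\,\mathrm dv$ on $H$. With $e^{-\infty}=0$, define
$$
\mathcal D_a(t)=t\int_He^{-t\mu_a\{\mathcal B(v,\|v-e_1\|)\}}\mu_a(\mathrm dv),\qquad
\mathcal I(a,\vartheta)=\int_0^\infty\{\mathcal D_a(t)-1\}t^{\vartheta-1}\mathrm dt .
$$
By Mecke's formula, $\mathcal D_a(t)$ is the expected in-degree of $e_1$ when it is added to a Poisson process of intensity $t\mu_a$. In particular, it is bounded.

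**Lemma 5.2.** *The integral $\mathcal I(a,\vartheta)$ converges absolutely for $0<\vartheta<2/d$. If $a\ne d/(d-2)$, it has at most countably many zeros in this interval. Also, $\mathcal I(0,\vartheta)>0$ for $1/d<\vartheta<2/d$.*

*Proof.* Write $v=e_1+w$, $r=\|w\|$, $\tau=t\omega r^d$ and $\ell=a\log(1+w_1)$. By the net argument above, the region $r>1/4$ contributes $O(e^{-ct})$ to $\mathcal D_a(t)$. For $r\le1/4$,
$$
t\mu_a\{\mathcal B(v,r)\}=\tau e^\ell\Big\{1+\frac{a(a-1)r^2}{2(d+2)}+O(r^3)\Big\}.
$$
The integrand with respect to $\mathrm dw$ is thus
$$
te^{-\tau}\Big\{1+(1-\tau)\ell+\frac{1-3\tau+\tau^2}2\ell^2-\frac{a(a-1)\tau r^2}{2(d+2)}\Big\}+O(tr^3e^{-c\tau}).
$$
Up to $O(r^3)$, the spherical averages of $\ell$ and $\ell^2$ are $-ar^2/(2d)$ and $a^2r^2/d$. Integration in $\tau$ yields, as $t\to\infty$,
$$
\mathcal D_a(t)-1=\frac{\Gamma(2+2/d)}{2d}\,a\Big(1-\frac{d-2}{d}a\Big)(\omega t)^{-2/d}+O(t^{-3/d}).
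$$
So $\mathcal I(a,\cdot)$ converges absolutely and is analytic on $(0,2/d)$. If $a\notin\{0,d/(d-2)\}$, it is unbounded as $\vartheta\uparrow2/d$, so its zeros are isolated. For $a=0$, the same conclusion follows from the last claim, which we now prove.

For $x,y>0$, let
$$
\pi(x,y)=\int_{\mathbb R^{d-1}}e^{-\mu_0\{\mathcal B(xe_1,r)\}}\mathrm dw,\qquad r^2=(x-y)^2+\|w\|^2 .
$$
Scaling gives $\mathcal D_0(y^d)=\int_0^\infty\pi(x,y)\,\mathrm dx$. The out-degree gives $1=\int_0^\infty\pi(y,x)\,\mathrm dx$.

Let $x<y$. The ball of radius $r$ at $xe_1$ meets $H$ in less volume than the one at $ye_1$ if $r>x$, and in the same volume otherwise. Since $r\ge y-x$, the condition $r>x$ forces $r\ge y/2$. Both volumes are at least $\omega r^d/2$. Therefore $0<\pi(x,y)-\pi(y,x)\le Ce^{-cy^d}$. With $\kappa=d\vartheta-1>0$, Fubini's theorem gives
$$
\mathcal I(0,\vartheta)=d\iint_{0<x<y}(y^\kappa-x^\kappa)\{\pi(x,y)-\pi(y,x)\}\,\mathrm dx\,\mathrm dy>0.\qquad∎
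$$

Now take $V=\Phi(Z)$, so that $p$ is the copula density of $S$. Regard $\delta$, $M$ and $D_n$ as functions of $x=\Phi^{-1}(u)\in\mathbb R^k$. The function $M$ is positive and continuous, and Mills' ratio gives
$$
M(x)\sim C\|x\|_\infty^{-d}e^{-B(x)/2}\qquad\text{as }\|x\|\to\infty. \tag{5.3}
$$

**Lemma 5.3.** *Let $z$ have a unique coordinate $j$ of largest modulus, and put $a_z=(\Sigma^{-1}z)_j/z_j-1$. If $x_n/\|x_n\|\to z/\|z\|$ and $nM(x_n)\to t\in(0,\infty)$, then $D_n(x_n)\to\mathcal D_{a_z}(t)$.*

*Proof.* Necessarily $\|x_n\|\to\infty$. By symmetry assume $j=1$ and $z_1<0$. Write $a=a_z$, $b=|x_{n,1}|$ and $\delta=\Phi(-b)$. By bounded convergence, we may also fix the last $d-k$ coordinates of $V_1$ in the open cube. Use the coordinates $v$ defined by $V=V_1+\delta(v-e_1)$, and let $\lambda_n$ be the measure $n\mu$ in these coordinates.

Locally uniformly on $H$, we have $\Phi^{-1}(\delta v_1)=-b+\{\log v_1+o(1)\}/b$. The other Gaussian coordinates move by $O(e^{-cb^2})$. The formula for $\log p$ then shows that the density of $\lambda_n$ tends to $tv_1^a$ locally uniformly on $H$. It remains to control edges coming from far away or from near $\partial H$.

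*Distant edges.* For $K\ge1$ and $\varsigma\in\{\pm1\}^d$, consider the boxes
$$
\{v:\ \tfrac14<\varsigma_1(v_1-1)<\tfrac12,\quad \tfrac14<\varsigma_lv_l<K\ \text{ for } l\ge2\}.
$$
If $\|v-e_1\|\ge2dK^2$, then $\mathcal B(v,\|v-e_1\|)$ contains the box whose signs match those of $v-e_1$. An edge from $v$ to $e_1$ leaves at most one sample point in that box. Each box has limiting mass at least $cK^{d-1}$. So the expected number of such edges vanishes as $n\to\infty$ and then $K\to\infty$.

*Edges from near $\partial H$.* Suppose first that $a>-1$. At points $x$ corresponding to bounded $v$ with $v_1=1$, convexity of $q$ gives
$$
f(x-re_1)\le f(x)e^{-\{1+a+o(1)\}br}\qquad\text{for all } r\ge0 .
$$
Integrate over $r>\{\log(1/\eta)+o(1)\}/b$ and use $\varphi(b)/b\sim\delta$. For $0<\eta<1$ this gives
$$
\limsup_n\lambda_n\{v_1<\eta,\ \|v\|\le K\}\le C_K\eta^{1+a}. \tag{5.4}
$$
Edges from this strip are therefore negligible as $\eta\to0$.

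Suppose next that $a\le-1$. By Fatou's lemma, every ball centered on $\partial H$ has $\lambda_n$-mass tending to infinity. If $v_1<1/4$ and $\|v\|\le K$, then $\mathcal B(v,\|v-e_1\|)$ contains one of finitely many such balls of radius $1/4$. The probability of an edge from this region to $e_1$ thus tends to zero.

*The remaining edges.* By (5.4) or Fatou's lemma, respectively, the $\lambda_n$-mass of $\mathcal B(v,\|v-e_1\|)$ tends to its $t\mu_a$-mass unless the ball is tangent to $\partial H$. Tangency occurs on a null set of $v$. Bounded convergence in the integral for the in-degree, over compact subsets of $H$, finishes the proof. ∎

### 5.2 Results on nearest-neighbor graphs built from ranks

Tran and Han (2024, Section 5.2) compare the empirical and population graphs through the gap between the first two neighbor distances. We need a quantitative form of their idea that allows unbounded densities.

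**Lemma 5.4.** *Let $V_i$ have density $p$ in $\mathbb R^d$, with $(p,\delta)$ regular. For any positive $h=h(V_1)$,*
$$
\mathrm P(R'-R\le h\mid V_1,R')\le C\,\mathrm E\Big[1\wedge\Big\{\frac h{R'}+\frac h{\delta(V_{\check N(1)})}\Big\}\,\Big|\,V_1,R'\Big].
$$

*Proof.* Conditionally, $V_{\check N(1)}$ has density proportional to $p$ on $\mathcal B(V_1,R')$. It suffices to prove the inequality along each ray from $V_1$, with radial weight $pr^{d-1}$. Let $J$ be the part of the ray in $\Omega$ with $R'-h\le r\le R'$. If $J$ is nonempty, pick $v\in J$ and set $\ell=\{R'\wedge\delta(v)\}/4$.

If $\ell\le h$, then either $R'\le4h$ or $\delta\le5h$ on $J$. The integrand on the right is then at least $1/5$ on $J$.

If $\ell>h$, let $J'$ be the segment of length $\ell$ running inward from $v$. Both $pr^{d-1}$ and $\delta$ vary by bounded factors on $J\cup J'$. So the weight of $J$ is at most $Ch/\ell$ times that of $J'$, and the integrand on the right is at least $ch/\ell$ on $J'$. ∎

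**Lemma 5.5.** *Let $N$ be the rank-based map and $V=\Phi(Z)$, or let $N$ be the normal-score map and $V=Z$. In either case,*
$$
\mathrm E\big|\xi_n[N]-\xi_n[\check N]\big|=o(n^{-1/2}).
$$

*Proof.* Put $G_x(y)=\Phi\{(\beta^\top x-y)/\sigma\}$, viewed in $L^2(F)$. Then $\|G_x-G_{x'}\|\le C(1\wedge\|x-x'\|)$, and for $i\neq j$,
$$
\mathrm E\{F(Y_i\wedge Y_j)\mid Z_1,\dots,Z_n\}=\langle G_{S_i},G_{S_j}\rangle .
$$
Let $\mathcal J=\{i:N(i)\ne\check N(i)\}$. Only these indices contribute to the difference of the two sums. Replacing $F_n$ by $F$ changes that difference by at most $2|\mathcal J|\,\|F_n-F\|_\infty$. By the Cauchy–Schwarz and Dvoretzky–Kiefer–Wolfowitz inequalities, this has mean at most $C(\mathrm E|\mathcal J|)^{1/2}$. Given the covariates and the graphs, the new difference has variance at most $C|\mathcal J|$, because degrees are bounded. Hence
$$
\mathrm E\big|\xi_n[N]-\xi_n[\check N]\big|\le C\sqrt{\frac{\mathrm P\{N(1)\ne\check N(1)\}}n}+C\,\mathrm E\big[1\wedge\|Z_{N(1)}-Z_{\check N(1)}\|\big]. \tag{5.5}
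$$
In bounding the right side we may discard events of probability $o(n^{-1/2})$.

Bernstein's inequality and a union bound over a grid of mesh $1/n$ show that, with probability $1-O(1/n)$,
$$
|\mathbb P_{n,j}(I)-|I||\le C\big(\sqrt{|I|L/n}+L/n\big) \tag{5.6}
$$
for all $j$ and all intervals $I\subset[0,1]$. Here $\mathbb P_{n,j}$ is the empirical measure of the $\Phi(Z_{i,j})$.

Let $\Delta$ be the distance from $\Phi(Z_1)$ to the boundary of $[0,1]^d$, so that $\mathrm P(\Delta\le t)\le2dt$. In both cases $\sqrt nR\to\infty$ in probability, because $\mathrm P(R\le Kn^{-1/2}\mid V_1)=O(n^{1-d/2})$ for each $V_1$ and $K$.

*Ranks.* Use the regular pair on the full $d$-dimensional cube. Since $p\ge c\delta^C$, every ball of radius $r\le1/2$ centered in the cube has mass at least $cr^{C}$. We may therefore assume $R\le n^{-c_0}$ for a small $c_0>0$.

By (5.6), ranking changes a distance $r$ by at most $C(\sqrt{rL/n}+L/n)$. It follows that $\|V_{N(1)}-V_1\|\le C(R+L/n)$, and then that
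$$
\|V_{N(1)}-V_1\|\le R+h,\qquad h=n^{-1/2-c_0/4}.
$$
Thus $N(1)\ne\check N(1)$ implies $R'-R\le h$. By Lemma 5.4 and (5.1), this has probability $o(1)$.

Next, the derivative of $\Phi^{-1}$ at $u$ is at most $C/\{u\wedge(1-u)\}$. So $1\wedge\|Z_{N(1)}-Z_{\check N(1)}\|\le C\chi$, where $\chi=1\wedge\{(R'+h)/\Delta\}$. Also $\chi\cdot(1\wedge h/R')\le1\wedge(2h/\Delta)$. Lemma 5.4 and (5.1) now give
$$
\mathrm E[\chi\mathbf 1(R'-R\le h)]\le C\,\mathrm E[1\wedge(h/\Delta)]\le Ch\log(1/h)=o(n^{-1/2}).
$$

*Normal scores.* Put $\ell_n=n^{-1/(4d)}$. We may assume $\Delta\ge n^{-3/5}$, which implies $\|Z_1\|\le C\sqrt L$. On this event, $\mathrm P(R>\ell_n\mid Z_1)\le C/\{np(Z_1)\ell_n^d\}$, where $p$ is now the density of $Z$. This integrates to $\tilde O(n^{-3/4})$, so we may also assume $R\le\ell_n$. Note that $n\Delta\ell_n\gg L^2$.

Fix $j$, and put $x_0=Z_{1,j}$ and $u_0=\Phi(-|x_0|)\ge\Delta$. The $j$th score map is the nondecreasing function $T_j(x)=\Phi^{-1}\{\Phi(x)+e(x)\}$, where
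$$
e(x)=\tfrac n{n+1}\mathbb P_{n,j}([0,\Phi(x)])-\Phi(x).
$$
For $|x-x_0|\le2\ell_n$, we have $\Phi(-|x|)\asymp u_0$ and $\varphi(x)\asymp\varphi(x_0)\ge cu_0$. Hence (5.6) gives
$$
|e(x)|\le C\sqrt{u_0L/n},\qquad|e(x)-e(x_0)|\le C\sqrt{\varphi(x_0)\ell_nL/n}.
$$
Taylor's theorem gives $T_j(x)=x+e(x)/\varphi(x)+O\{L/(nu_0)\}$. Moreover, $|1/\varphi(x)-1/\varphi(x_0)|\le C\ell_n\sqrt L/u_0$. Consequently,
$$
|T_j(x)-T_j(x_0)-(x-x_0)|\le h_0:=CL\sqrt{\ell_n/(n\Delta)}=o(\ell_n).
$$
By monotonicity of the $T_j$, no point with $\|Z_i-Z_1\|_\infty>2\ell_n$ can be the normal-score neighbor. Therefore $\|Z_{N(1)}-Z_1\|\le R+h$, with $h=2\sqrt d\,h_0$.

Since $\mathrm E\Delta^{-3/4}<\infty$, we have $\|h\|_{L^{3/2}}=o(n^{-1/2})$. Lemma 5.4 again shows that $\mathrm P\{N(1)\ne\check N(1)\}\to0$. With $\chi=1\wedge(R'+h)$, it also gives
$$
\mathrm E[\chi\mathbf 1(R'-R\le h)]\le C\,\mathrm E[h(1+\|Z_{\check N(1)}\|)]=o(n^{-1/2}),
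$$
by Hölder's inequality and (5.1). In both cases the right side of (5.5) is $o(n^{-1/2})$. ∎

### 5.3 Proof of the bias expansion

Define $s(x)=\int G_x(1-G_x)\,\mathrm dF$. It equals $\mathrm P(W_2<W_0\le W_1)$, for independent $W_0\sim\mathcal N(0,1)$ and $W_1,W_2\sim\mathcal N(\beta^\top x,\sigma^2)$. The function $s$ is even. For $\beta^\top x\geq0$,
$$
0\le\Phi(-\gamma^\top x)-s(x)=\mathrm P(W_0>W_1\vee W_2)\le\Phi\big(-\beta^\top x/\sqrt{1+\sigma^2/2}\big).
$$
Thus
$$
s(x)\le\Phi(-|\gamma^\top x|),\quad\text{and}\quad s(x)\sim\frac{\varphi(\gamma^\top x)}{|\gamma^\top x|}\ \text{ as }|\gamma^\top x|\to\infty. \tag{5.7}
$$

**Lemma 5.6.** *For $V=\Phi(Z)$ or $V=\Lambda Z$, we have $\mathrm E\xi_n[\check N]-\xi=-3J_n-3\mathcal E_n+O(1/n)$, where*
$$
J_n=\mathrm Es(S_{\check N(1)})-\mathrm Es(S_1),\qquad\mathcal E_n=\mathrm E\|G_{S_{\check N(1)}}-G_{S_1}\|^2 .
$$

*Proof.* Deleting observation 2 changes $\check N(1)$ with probability $1/(n-1)$. Hence $\mathrm P(Y_2\le Y_1\wedge Y_{\check N(1)})=\mathrm EF(Y_1\wedge Y_{\check N(1)})+O(1/n)$. Since $\xi=6\mathrm E\|G_{S_1}\|^2-2$, we obtain, as in Lin and Han (2022),
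$$
\mathrm E\xi_n[\check N]-\xi=6\,\mathrm E\langle G_{S_1},G_{S_{\check N(1)}}-G_{S_1}\rangle+O(1/n).
$$
Now use
$$
2\langle G_x,G_y-G_x\rangle=\|G_y\|^2-\|G_x\|^2-\|G_y-G_x\|^2,\qquad\|G_x\|^2=\Phi(\gamma^\top x)-s(x).
$$
The graph is unchanged when all the $Z_i$ change sign. So $\Phi(\gamma^\top S_{\check N(1)})$ and $\Phi(\gamma^\top S_1)$ both have mean $1/2$, and these terms cancel. ∎

Until the proof of Theorem 3.3, take $V=\Phi(Z)$. By exchangeability,
$$
J_n=\int(D_n-1)\,\mathrm d\nu,\qquad \nu(\mathrm dx)=s(x)f(x)\,\mathrm dx. \tag{5.8}
$$

**Lemma 5.7.** *Assume $\theta<2/d$. The set $\mathcal Z$ of minimizers in (3.1) with $A(z)=1$ is finite, and each has a unique coordinate of largest modulus.*

*Under (3.3), there are constants $\mathfrak w_z>0$ such that, for all sufficiently narrow open cones $\mathcal C_z$ around the $z\in\mathcal Z$, as $\varepsilon\downarrow0$,*
$$
\nu(\mathcal C_z\cap\{M\le\varepsilon\})\sim\mathfrak w_z\,\varepsilon^\theta\{\log(1/\varepsilon)\}^{d\theta/2-1}.
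$$
*The rest of $\{M\le\varepsilon\}$ has $\nu$-measure $O(\varepsilon^{\theta+\eta})$ for some $\eta>0$.*

*Proof.* Write $B=\max_jB_j$, where $B_j(z)=q(z)-\|z\|^2+dz_j^2$. The quadratic forms $Q_j=A-\theta B_j$ are positive semidefinite. A nonzero $z$ lies in $\ker Q_j$ exactly when it is a minimizer with $|z_j|=\|z\|_\infty$.

Since $\theta<1$, the form $Q_j$ is positive definite on $\{z_j=0\}$. So $\dim\ker Q_j\le1$. If $z\in\ker Q_j\cap\ker Q_l$ with $l\ne j$, subtracting the two linear systems gives $z_j=0$, and hence $z=0$. This proves the first assertions.

Outside the cones, compactness gives $A\ge(\theta+2\eta)B$ for some $\eta>0$. By (5.3), $M\le\varepsilon$ forces $B\ge\{2-o(1)\}\log(1/\varepsilon)$. By (5.7), $sf\le Ce^{-A/2}$. A chi-squared tail bound proves the last assertion.

Inside $\mathcal C_z$ we use Laplace's method. There $B=B_j$, where $z\in\ker Q_j$. Write $x=Tz+w$, with $w$ orthogonal to $z$ for the form $A$. Then
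$$
\theta B(x)=T^2+\theta B_j(w),\qquad A(x)=\theta B(x)+Q_j(w),
$$
and $Q_j$ is positive definite on the space of such $w$.

Change variables from $T$ to $y=B(x)/2$, so that $\mathrm dT=\theta\,\mathrm dy/T$. By (3.3), $T\asymp\|x\|\asymp|\gamma^\top x|\asymp\sqrt y$ in the cone. For $y\ge1$, (5.3) and (5.7) give
$$
\nu(\mathrm dx)=h(y,w)\,y^{-1}e^{-\theta y}e^{-Q_j(w)/2}\,\mathrm dy\,\mathrm dw,\qquad M=g(y,w)\,y^{-d/2}e^{-y}.
$$
Here $h$, $g$ and $1/g$ are bounded. For fixed $w$ and $y\to\infty$, the point eventually lies in the cone, and $h$ and $g$ tend to positive constants $h_\infty$ and $g_\infty$.

Let $y_\varepsilon$ solve $y^{-d/2}e^{-y}=\varepsilon$, and put $y=y_\varepsilon+v$. The indicator of $\{M\le\varepsilon\}$ vanishes for $v<-C$ and converges almost everywhere to that of $\{v>\log g_\infty\}$. By dominated convergence, the measure is asymptotic to a positive multiple of
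$$
y_\varepsilon^{-1}e^{-\theta y_\varepsilon}=\varepsilon^\theta y_\varepsilon^{d\theta/2-1}.
$$
The multiple does not depend on the cone, and $y_\varepsilon\sim\log(1/\varepsilon)$. ∎

**Lemma 5.8.** *Let $A_+(z)=q(z)+2(\beta^\top z)^2/(2+\sigma^2)$ and $\theta_+=\min_{z\neq0} A_+(z)/B(z)$. Then $\mathcal E_n=\tilde O(n^{-\min(\theta_+,2/d)})$. Also $\theta_+\ge\theta$, with strict inequality under (3.3).*

*Proof.* The last claim follows by compactness, since $A_+-A$ is a positive multiple of $(\beta^\top z)^2$.

Put $\eta=\min(\theta_+,2/d)$, $x=S_1$ and $y=S_{\check N(1)}$. The mass $\mu\{\mathcal B(V_1,R)\}$ has the Beta$(1,n-1)$ law. So with probability $1-O(1/n)$ it is at most $2L/n$, and $\|x\|,\|y\|\le C\sqrt L$. We work on this event.

Let $w$ minimize $|\beta^\top w|$ on the segment $[x,y]$. Since $\int\varphi\{(m-t)/\sigma\}^2\varphi(t)\,\mathrm dt=Ce^{-m^2/(2+\sigma^2)}$, the mean value inequality gives
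$$
\|G_x-G_y\|^2\le C\|x-y\|^2e^{-\{A_+(w)-q(w)\}/2}.
$$

Each coordinate of $\Phi(w)$ lies between those of $\Phi(x)$ and $\Phi(y)$. Completing $\Phi(w)$ by the last $d-k$ coordinates of $V_1$ therefore gives a point within distance $R$ of $V_1$. Shrink $\mathcal B(V_1,R)$ toward this point until its radius is $\{R\wedge(\delta(w)/4)\}/2$. The new ball lies inside the old one, so (5.2) gives
$$
M(w)\{1\wedge R/\delta(w)\}^d\le CL/n .
$$
If $R\le\delta(w)/4$, then $\|x-y\|\le CR/\delta(w)$. In any case $\|x-y\|\le C\sqrt L$. As $d\eta\le2$, these bounds and (5.3) give
$$
\|x-y\|^2\le CL\{1\wedge R/\delta(w)\}^{d\eta}\le\tilde O(n^{-\eta})\,e^{\eta B(w)/2}.
$$
Now $\eta B\le A_+$ and $q$ is convex, so
$$
\|G_x-G_y\|^2\le\tilde O(n^{-\eta})\{e^{q(x)/2}+e^{q(y)/2}\}.
$$
Finally, $\mathrm E[e^{q(S)/2}\mathbf 1(\|S\|\le C\sqrt L)]=O(L^{k/2})$, and (5.1) gives the same bound at the neighbor. ∎

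We can now prove the theorems.

**Proof of Theorem 3.1.** Lemma 5.5 and the variance bound of Lin and Han give (3.2).

(i) Put $\eta=\min(\theta,2/d)$. By (5.3), (5.7) and $\eta B\le A$, we have $M^{-\eta}sf\le C(1+\|x\|)^2$. Lemma 5.1 and (5.8) yield
$$
|J_n|\le Cn^{-\eta}\int_{\|x\|\le C\sqrt L}M^{-\eta}\,\mathrm d\nu+O(1/n)=\tilde O(n^{-\eta}).
$$
Lemmas 5.6 and 5.8 complete the proof.

(ii) Fix $K>1$. Restrict $\nu/\mathfrak r_n$ to $\{nM\le K\}$ and map it by $x\mapsto(nM(x),x/\sqrt{A(x)})$. By Lemma 5.7, the image converges weakly to the measure on $(0,K]\times\mathcal Z$ with density $\mathfrak w_z\theta t^{\theta-1}$. Since $D_n$ is bounded, Lemma 5.3 and the extended continuous mapping theorem give
$$
\frac1{\mathfrak r_n}\int_{nM\le K}(D_n-1)\,\mathrm d\nu\longrightarrow\theta\sum_{z\in\mathcal Z}\mathfrak w_z\int_0^K\{\mathcal D_{a_z}(t)-1\}t^{\theta-1}\mathrm dt .
$$

Lemma 5.7 also gives $\nu(M\le\varepsilon)\le C\varepsilon^\theta\{1+\log_+(1/\varepsilon)\}^{d\theta/2-1}$ for all $\varepsilon>0$. Hence $\nu(nM\le t)\le C\mathfrak r_nt^\theta(1+\log t)$ for $t\ge1$. By Lemma 5.1 and a dyadic decomposition, the region $\{nM>K\}$ contributes at most $C\mathfrak r_nK^{\theta-2/d}(1+\log K)$ to $|J_n|$.

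Let $K\to\infty$, and note that $\mathcal E_n=o(\mathfrak r_n)$ by Lemma 5.8. Lemma 5.6 then gives the claim with
$$
\mathfrak c=3\theta\sum_{z\in\mathcal Z}\mathfrak w_z\,\mathcal I(a_z,\theta). \tag{5.9}
$$

(iii) The map $\beta\mapsto\gamma$ is a diffeomorphism of $\{\beta^\top\Sigma\beta<1\}$ onto itself, so we may discard null sets of $\gamma$. Let $\theta<2/d$. Rescale a minimizer $z\in\ker Q_j$ so that $z_j=1$. The kernel equation reads
$$
(\gamma^\top z)\gamma=\zeta,\qquad\zeta:=\theta d\,e_j-\theta z-(1-\theta)\Sigma^{-1}z. \tag{5.10}
$$

*Condition (3.3) holds almost everywhere.* If $\gamma^\top z=0$, then $z=d\{(\theta^{-1}-1)\Sigma^{-1}+I_k\}^{-1}e_j$. The $j$th coordinate of the right side is strictly increasing in $\theta\in(0,1)$. So $z_j=1$ determines $\theta$ and $z$ from $\Sigma$ and $j$ alone. Thus $\gamma$ lies in one of at most $k$ fixed hyperplanes.

*The minimizing direction is almost everywhere unique.* The function
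$$
\gamma\mapsto\theta=\min_{B(z)=1}\{q(z)+(\gamma^\top z)^2\}
$$
is locally Lipschitz, hence almost everywhere differentiable. At a point of differentiability its gradient equals $2(\gamma^\top z)z$ for every minimizer with $B(z)=1$. Under (3.3), all minimizers are then parallel. Since $a_{-z}=a_z$, the constant $\mathfrak c$ is a positive multiple of a single $\mathcal I(a_z,\theta)$.

*That integral is almost everywhere nonzero.* On $\{z_j=1\}$, the function $a_z=(\Sigma^{-1}z)_j-1$ is affine. If it is constant, then $S_j$ is independent of the other coordinates and $a_z\equiv0$. In either case $a_z\neq d/(d-2)$ almost everywhere. By Lemma 5.2 and Fubini's theorem, the pairs $(z,\theta)$ with $\mathcal I(a_z,\theta)=0$ form a null subset of $\{z_j=1\}\times(0,2/d)$.

Under (3.3), equation (5.10) gives $\gamma=\pm\zeta/\sqrt{z^\top\zeta}$. On the open set where $z^\top\zeta>0$, this is a smooth map between $k$-dimensional spaces. Such maps send null sets to null sets, which proves (iii). ∎

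**Proof of Theorem 3.2.** Here $B(z)=d\|z\|_\infty^2$. The matrix of $A$ is $I_k+\gamma\gamma^\top$, whose inverse is $I_k-\beta\beta^\top/2$. By the Cauchy–Schwarz inequality, the minimum of $A(z)/z_j^2$ is $1/(1-\beta_j^2/2)$, attained only at multiples of $z=e_j-\beta_j\beta/2$. Minimizing over $j$ gives the stated $\theta$, which lies in $(1/d,2/d)$.

For these $z$, we have $\beta^\top z=\beta_j(1-\|\beta\|^2/2)\ne0$, so (3.3) holds. Every $a_z$ is zero, so $\mathfrak c>0$ by Lemma 5.2.

By (3.2), root-$n$ consistency is now equivalent to $\mathfrak r_n=O(n^{-1/2})$. The logarithmic exponent in $\mathfrak r_n$ is negative, so this means $\theta\ge1/2$. Equivalently, $d=3$ and $\rho_*^2\ge2/3$, which forces $k=1$ because $\|\beta\|<1$. In all other cases $\sqrt n\,\mathfrak r_n\to\infty$, and (3.2) gives the convergence in $L^1$. ∎

**Proof of Theorem 3.3.** Let $p$ be the density of $V=\Lambda Z$, and let $\delta(v)=1/(1+\|v\|)$. Apply Lemma 5.1 with no uniform coordinates. Since $s\le1$, it gives $|J_n|\le C\,\mathrm E\{nM(V_1)\}^{-2/d}$.

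By (5.2), $\mathrm P(R>r\mid V_1)\le e^{-cnp(V_1)r^d}$ for $r\le\delta(V_1)/4$. Hence $\mathcal E_n\le C\,\mathrm E[1\wedge R^2]$ obeys the same bound as $|J_n|$. Because $d\ge3$,
$$
\mathrm E\{nM(V_1)\}^{-2/d}=n^{-2/d}\int p(v)^{1-2/d}(1+\|v\|)^2\,\mathrm dv=O(n^{-2/d}).
$$
Lemma 5.6 and the variance bound prove (i). Part (ii) follows from (i) and Lemma 5.5. ∎
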